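# Finite-time stabilization by boundary impulses of the heat equation with dynamic boundary conditions on almost every analytic domain in dimension $N\ge3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the heat equation with dynamic boundary conditions and surface diffusion in a bounded real-analytic domain of $\mathbb R^N$. The boundary temperature is measured and modified on an arbitrary open part of the boundary, at instants converging geometrically to a time $T$. The bulk is neither measured nor actuated. On a ball, such impulses cannot steer every state to zero. We prove that for $N\ge3$ they stabilize the system in time $T$ on almost every domain, in the sense of random analytic perturbations of the boundary. The proof rests on a spectral inequality that observes only the boundary trace. For $N\ge2$ and almost every analytic domain, the logarithm of its best constant up to the eigenvalue $\Lambda$ has exact order $\Lambda^{N/(2N-2)}$. We also show that two impulses acting in the whole bulk give null controllability on a ball, whereas no finite number does on almost every analytic domain with $N\ge3$.

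## 1 Introduction

We ask whether the heat equation with dynamic boundary conditions can be brought to rest by impulses that touch only the boundary, and that are as sparse in time as those known to suffice in the bulk. The answer depends on the shape of the domain.

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be an *analytic domain*, that is, a bounded connected open set with real-analytic boundary $\Gamma$. Let $\gamma\subset\Gamma$ be nonempty and open. For $T>0$ and $b>1$, put $t_k=T(1-b^{-k})$ and $\tau_k=(t_k+t_{k+1})/2$, $k\ge0$. We study the system

$$
\begin{cases}
\partial_t\psi-\Delta\psi=0 & \text{in }\Omega,\ t\ne\tau_k,\\
\partial_t\psi_\Gamma-\Delta_\Gamma\psi_\Gamma+\partial_\nu\psi=0,\quad \psi_\Gamma=\psi|_\Gamma & \text{on }\Gamma,\ t\neq\tau_k,\\
\psi(\tau_k)=\psi(\tau_k^-) & \text{in }\Omega,\\
\psi_\Gamma(\tau_k)=\psi_\Gamma(\tau_k^-)+\mathbb 1_\gamma\,\mathcal L_k\big(\psi_\Gamma(t_k)|_\gamma\big) & \text{on }\Gamma,\\
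(\psi,\psi_\Gamma)(0)=\Psi_0 .
\end{cases}\tag{1.1}
$$

Here $\nu$ is the outer normal, $\Delta_\Gamma$ is the Laplace–Beltrami operator, and each $\mathcal L_k$ is a bounded linear operator on $L^2(\gamma)$. The state $\Psi=(\psi,\psi_\Gamma)$ belongs to $\mathbb L^2=L^2(\Omega)\times L^2(\Gamma)$, with norm $\|\cdot\|$. A dynamic boundary has its own heat capacity [11], so a jump of the boundary temperature alone is a legitimate control.

Chorfi, El Guermai, Maniar and Zouhair [8] treated impulses supported in an open set $\omega\Subset\Omega$ and computed from the full state. Building on [7] and on the method of Buffe and Phung [2], they proved finite-time stabilization with the same instants $\tau_k$. They also asked whether one impulse could give null controllability. For controls active on a whole time interval, null controllability is known from the interior [18] and from the boundary [6].

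Impulse results of this kind rely on an observation estimate at one time, or equivalently on a spectral inequality of Lebeau–Robbiano type [15, 16]. For static boundary conditions, Burq and Moyano [3] obtained control at geometric instants from interior sets of dimension close to $N$. Green, Le Balc'h, Martin and Orsoni [12] proved the spectral inequality for all interior sets of dimension greater than $N-1$, and for some smaller product sets. Observation from an interior hypersurface in [10] uses a time interval. On the boundary, the fixed-time inequality is false in general, and Chen, Liu and Liu [4] replace it by an argument involving all time derivatives of the trace. We show that, for dynamic conditions on analytic domains, this failure is exceptional.

Fix an analytic domain $\Omega_0$ with signed distance function $\Theta$, positive inside. Fix $\delta>0$, write $\operatorname{cas}=\cos+\sin$, and set

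$$
\Omega_\xi=\{\Theta>\varphi_\xi\},\qquad \varphi_\xi(x)=\varepsilon_0\sum_{n\in\mathbb Z^N}\xi_n e^{-\delta|n|}\operatorname{cas}(n\cdot x),\tag{1.2}
$$

where the $\xi_n$ are independent and uniform in $[-1,1]$. For small $\varepsilon_0>0$, all the $\Omega_\xi$ are analytic domains.

**Definition 1.1.** A property holds on *almost every analytic domain* if, for all $\Omega_0$, all $\delta$ and all sufficiently small $\varepsilon_0$, it holds almost surely on $\Omega_\xi$.

This notion is in the spirit of prevalence [14]. In particular, every analytic domain is a $C^\infty$ limit of domains having the property. Our main result is proved in Section 4.

**Theorem 1.2.** *Let $N\ge3$. On almost every analytic domain, for every $\gamma$, $T$ and $b$, there are finite-rank operators $\mathcal L_k$ and a constant $C$ such that all solutions of (1.1) satisfy*

$$
\|\Psi(t)\|\le C\exp\Big(-\Big(\frac{T}{T-t}\Big)^{\frac N{N-2}}\Big)\|\Psi_0\|,\qquad 0\le t<T.
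$$

*Moreover, the impulses tend to zero in $L^2(\gamma)$.*

The corresponding observation estimate is proved in Section 3. Fix $\beta\in(0,1)$, and let $\mathcal C_\gamma(T)\le\infty$ be the best constant in

$$
\|U(T)\|\le \mathcal C_\gamma(T)\,\|u_\Gamma(T)\|_{L^2(\gamma)}^{\beta}\,\|U(0)\|^{1-\beta},\tag{1.3}
$$

where $U=(u,u_\Gamma)$ ranges over the solutions without impulses.

**Theorem 1.3.**

1. *Let $N\ge3$. On almost every analytic domain, for every $\gamma$, we have $\mathcal C_\gamma(T)\le\exp\big(C(1+T^{-N/(N-2)})\big)$ for all $T>0$. On every analytic domain, $\mathcal C_\gamma(T)\ge\exp(cT^{-N/(N-2)})$ for small $T$.*
2. *Let $N=2$. On every analytic domain, $\mathcal C_\gamma(T)=\infty$ for small $T$. On almost every one, for every $\gamma$, it is finite for large $T$.*

**Remark 1.** Interior observation costs $e^{C(1+1/T)}$ in every dimension [8]. Observation of an analytic boundary is therefore strictly more expensive, and its cost depends on the dimension.

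Both theorems follow from a sharp spectral inequality. Let $E_\Lambda$ be the span of the eigenfunctions with eigenvalue at most $\Lambda$, and let $S_\gamma(\Lambda)\le\infty$ be the best constant in

$$
\|U\|\le S_\gamma(\Lambda)\,\|u_\Gamma\|_{L^2(\gamma)},\qquad U\in E_\Lambda .
$$

**Theorem 1.4.** *Let $N\ge2$. On every analytic domain, $S_\gamma(\Lambda)\ge\exp(c\Lambda^{N/(2N-2)})$ for large $\Lambda$. On almost every analytic domain, for every $\gamma$ there is $C$ such that*

$$
S_\gamma(\Lambda)\le\exp\big(C\Lambda^{\frac N{2N-2}}\big),\qquad\Lambda\ge1 .
$$

Our last result shows that "almost every" cannot be replaced by "every" in Theorem 1.2. It also answers the question of [8], even when the whole bulk is actuated. A *bulk impulse* adds an arbitrary element of $L^2(\Omega)$ to $\psi$ at a time in $(0,T)$ and leaves $\psi_\Gamma$ unchanged.

**Theorem 1.5.**

1. *On a ball, some initial state cannot be driven to zero by any boundary impulses $w_k\in L^2(\Gamma)$ applied at the instants $\tau_k$.*
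2. *On a ball, two bulk impulses, at any two distinct prescribed times, drive every state to zero.*
3. *One bulk impulse never gives null controllability. If $N\ge3$, then on almost every analytic domain no nonzero state is driven to zero by finitely many bulk impulses.*

For the upper bound in Theorem 1.4, we show that the shape derivative of a small trace has very large rank. The reason is that its full symbol encodes all time derivatives of the trace. Several tools are classical: analytic WKB expansions [21], the harmonic extension of [15], Hadamard's variational formula (see [9] for a Wentzell problem), and the net argument for tall random matrices [17]. Domain variations have been used for qualitative generic results in control, for instance in [1, 5, 20]. We know of no earlier fixed-time boundary inequality of this kind on an analytic domain.

Section 2 contains the functional setting and the test functions. Section 3 proves Theorems 1.4 and 1.3, and Section 4 proves Theorems 1.2 and 1.5.

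## 2 Functional setting

Let $\mathbb H^k=\{(u,u_\Gamma)\in H^k(\Omega)\times H^k(\Gamma):u|_\Gamma=u_\Gamma\}$. We use the bilinear forms

$$
\mathfrak m(U,V)=\int_\Omega uv+\int_\Gamma u_\Gamma v_\Gamma,\qquad
\mathfrak a(U,V)=\int_\Omega\nabla u\cdot\nabla v+\int_\Gamma\nabla_\Gamma u_\Gamma\cdot\nabla_\Gamma v_\Gamma .
$$

The generator $\mathbf A$ is the self-adjoint operator associated with $-\mathfrak a$. Its domain is $\mathbb H^2$ [18], so its resolvent is compact. Let $\Phi_k=(\phi_k,f_k)$ be a real orthonormal basis with $-\mathbf A\Phi_k=\lambda_k\Phi_k$, that is,

$$
(\Delta+\lambda_k)\phi_k=0,\qquad\partial_\nu\phi_k=(\Delta_\Gamma+\lambda_k)f_k.\tag{2.1}
$$

Compare by min–max with the Dirichlet Laplacian, and with the direct sum of the Neumann and Laplace–Beltrami operators. This gives

$$
c\Lambda^{N/2}\le\dim E_\Lambda\le C\Lambda^{N/2},\qquad \Lambda\ge1.\tag{2.2}
$$

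In Sections 2 and 3.1, $\Omega=\Omega_\xi$, $d=N-1$, and $K$ is a large integer. Unless stated otherwise, constants are independent of $\xi$ and $K$.

### 2.1 Local coordinates

Write $\mathbb D_s=\{y\in\mathbb C^d:\max_j|y_j|<s\}$ and $Y_s=\mathbb D_s\cap\mathbb R^d$. Given $p\in\Gamma$, number the axes so that $|\nu_N(p)|\ge1/(2\sqrt N)$. Near $p$, the boundary is a graph parametrized by $y=(x_j-p_j)_{j\le d}$. We identify $Y_s$ with the corresponding piece of $\Gamma$.

Extend $y$ constantly along normals, and let $z$ be the signed distance to $\Gamma$, positive inside. Then

$$
\Delta=\partial_z^2+H(y,z)\partial_z+\Delta_z,
$$

where $\Delta_z$ is the Laplacian of the metric $\mathrm g(y,z)$ on the level set of $z$. For $\zeta\in\mathbb R^d$, put $G(y,z)=\mathrm g^{jl}(y,z)\zeta_j\zeta_l$. We always normalize $\zeta$ by $G(0,0)=1$.

The family (1.2) is uniformly analytic. Hence there is $r_0\le1/3$, independent of $p$, $\xi$ and $\zeta$, such that these coordinates are valid on $Y_{2r_0}\times(-r_0,r_0)$. We may also require that all geometric coefficients below are holomorphic and bounded on $\mathbb D_{2r_0}\times\{|z|<r_0\}$, with $|G(y,0)-1|\le1/4$.

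We use three standard facts.

**(F1)** Let $F$ be holomorphic with $|F|\le1$ on a polydisc, and let $S$ be a real open box compactly contained in it. On the concentric polydisc with half the radii, $|F|\le(\sup_S|F|)^{c}$, where $c>0$ depends only on the relative position of $S$. Near a point of $S$, the exponent can be taken arbitrarily close to $1$. This is the two-constants theorem, applied one variable at a time. Since $\nabla F$ is bounded on $S$, we also have $\sup_S|F|\le C\|F\|_{L^2(S)}^c$.

**(F2)** For every $s>0$ and integer $P\ge1$ there is $\chi\in C_c^\infty(Y_s)$, equal to $1$ on $Y_{s/2}$, with $|\partial^\alpha\chi|\le(CP/s)^{|\alpha|}$ for $|\alpha|\le4P$ [13, §1.4].

**(F3)** Given $R>0$, set

$$
|a|_{y,n}=\max_{|\alpha|\le n}R^{-|\alpha|}|\partial^\alpha a(y)|.
$$

Here $a$ is smooth and $y$ is real, or $a$ is holomorphic and $y$ is complex. If $F$ is holomorphic and bounded by $B$ on the polydisc of radius $s$ about $y$, and $R\ge2dn/s$, then $|Fa|_{y,n}\le2B|a|_{y,n}$. Indeed, the Leibniz and Cauchy inequalities give the factor $B\sum_\alpha(n/sR)^{|\alpha|}\le2B$. The same holds for vector-valued $a$ and operator-valued $F$.

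### 2.2 Oscillating test functions

Put $Z=z/h$, $\sigma=\lambda h^2$ and $\kappa=(G(y,0)-\sigma)^{1/2}$. For $v=h^2e^{i\zeta\cdot y/h}V(y,Z)$, a direct computation gives

$$
\begin{aligned}
(\Delta+\lambda)v&=e^{i\zeta\cdot y/h}(\partial_Z^2-\kappa^2+W)V,\\
\partial_\nu v-(\Delta_\Gamma+\lambda)v&=e^{i\zeta\cdot y/h}\big(\kappa^2V|_{Z=0}-W_\Gamma V\big).
\end{aligned}
$$

Here, with $L_z=i\big(2\mathrm g^{jl}\zeta_j\partial_l+\Delta_z(\zeta\cdot y)\big)$,

$$
\begin{aligned}
W&=hH(y,hZ)\partial_Z+G(y,0)-G(y,hZ)+hL_{hZ}+h^2\Delta_{hZ},\\
W_\Gamma V&=(h\partial_Z+hL_0+h^2\Delta_\Gamma)V|_{Z=0}.
\end{aligned}
$$

Fix an integer $P\ge1$. Let $\mathcal X$ be $C^1[0,2P+1]$ with the norm $\sup e^{Z/2}(|V|+|\partial_ZV|)$. The operator

$$
\mathcal Gw(Z)=\int_0^{2P+1}\frac{e^{-\kappa|Z-Z'|}-e^{-\kappa(Z+Z')}}{2\kappa}\,w(Z')\,dZ'
$$

satisfies $(\kappa^2-\partial_Z^2)\mathcal Gw=w$ and $\mathcal Gw(0)=0$. For an amplitude $a(y)$, define

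$$
V=\sum_{j=0}^P\mathcal T^jV_0,\qquad V_0=\kappa^{-2}e^{-\kappa Z}a,\qquad \mathcal T=\mathcal GW+\kappa^{-2}e^{-\kappa Z}W_\Gamma .\tag{2.3}
$$

We treat $h$ and $\sigma$ as independent complex parameters. The map $a\mapsto V$ is a polynomial in $h\partial_y$, with $\mathcal X$-valued coefficients holomorphic in $(y,h,\sigma)$.

**Lemma 2.1.** *There are $C_1,c_1>0$ with the following property. Let $R\ge C_1P$, $|h|\le c_1/R$ and $|\sigma|\le1/4$. Then*

$$
|V|_{y,P+1}\le C|a|_{y,4P},\qquad y\in\mathbb D_{r_0}.\tag{2.4}
$$

*Suppose also that $h>0$, $\sigma=\lambda h^2$ and $a\in C_c^\infty(Y_{r_0})$. Put $\|a\|_*=\sup_y|a|_{y,4P}$ and $g=e^{i\zeta\cdot y/h}a$. Let $v_\lambda$ be $h^2e^{i\zeta\cdot y/h}V$, cut off smoothly in $2P\le Z\le2P+1$. Then*

$$
\sup_\Omega|(\Delta+\lambda)v_\lambda|+\sup_\Gamma|\partial_\nu v_\lambda-(\Delta_\Gamma+\lambda)v_\lambda-g|\le Ce^{-P}\|a\|_*.\tag{2.5}
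$$

*Consequently, for every $\Psi\in\mathbb H^1$,*

$$
(\mathfrak a-\lambda\mathfrak m)(\Psi,v_\lambda)=\int_\Gamma\psi_\Gamma\, g+O\big(e^{-P}\|a\|_*\|\Psi\|\big).\tag{2.6}
$$

*Proof.* We have $\operatorname{Re}\kappa^2\ge1/2$, so $\operatorname{Re}\kappa\ge2^{-1/2}>1/2$. Thus $\|\mathcal Gw\|_{\mathcal X}\le C\sup e^{Z/2}|w|$. It follows that

$$
\mathcal T=\sum_{|\alpha|\le2}T_\alpha(y)(h\partial_y)^\alpha,\qquad\|T_0\|\le C|h|P,\qquad\|T_\alpha\|\le C,
$$

where the $T_\alpha$ are operators on $\mathcal X$, holomorphic in $y\in\mathbb D_{2r_0}$. By (F3), if $C_1$ is large and $c_1$ is small, then

$$
|\mathcal TV'|_{y,n}\le C|h|R\,|V'|_{y,n+2}\le e^{-1}|V'|_{y,n+2}
$$

for every $V'$ and $n\le4P$. Summation gives (2.4).

The sum (2.3) telescopes:

$$
(\partial_Z^2-\kappa^2+W)V=W\mathcal T^PV_0,\qquad\kappa^2V|_{Z=0}-W_\Gamma V=a-W_\Gamma\mathcal T^PV_0 .
$$

Both remainders are $O(e^{-P}\|a\|_*)$. So are the cutoff errors, because of the weight $e^{Z/2}$. This proves (2.5), and Green's formula gives (2.6). ∎

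### 2.3 Analyticity of the traces

**Lemma 2.2.** *Let $\lambda_k\le2K^2$.*

1. *For $P\ge K$, let $\chi$ be given by (F2) with $s=r_0$. The Fourier series of $\chi f_k$, truncated to $|n|_\infty\le C_2P$, has $L^2$ error at most $Ce^{-cP}$.*
2. *For a fixed $r\in(0,r_0/8)$, the trace $f_k$ extends holomorphically to $\mathbb D_{4r}$, where $|f_k|\le e^{CK}$.*

*Proof.* For $|n|_\infty>C_2P$, write $n=\zeta/h$. If $C_2$ is large, Lemma 2.1 applies with $R=CP$ and $a=\chi/\sqrt{\det \mathrm g}$. Take $\Psi=\Phi_k$ and $\lambda=\lambda_k$ in (2.6). The left side vanishes, so $|\int\chi f_ke^{in\cdot y}dy|\le Ce^{-P}$. We use this bound for $|n|\le e^{P/d}$, and the bound $\|\chi f_k\|_{H^1}\le CP$ for the other frequencies. This proves part 1.

Let $\mathsf t_P$ be the truncated series. The difference $\mathsf t_{P+1}-\mathsf t_P$ is $O(e^{-cP})$ in $L^2(Y_{r_0/2})$. Its gradient there is at most $P^C$, so it is uniformly $O(e^{-cP})$ with a smaller $c$. On $\mathbb D_{r_0}$ it is at most $e^{CP}$. By (F1), it is $O(e^{-cP/2})$ on $\mathbb D_{4r}$ if $r$ is small. Summing over $P\ge K$ and using $|\mathsf t_K|\le e^{CK}$ proves part 2. ∎

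**Lemma 2.3.** *Let $U=\sum c_k\Phi_k\in E_{2K^2}$ have norm one, and put $F_\Gamma(s,y)=\sum c_k\cosh(s\sqrt{\lambda_k})f_k(y)$. Then*

$$
\sup\{|F_\Gamma(s,y)|:s\in\mathbb C,\ |s|\le1,\ y\in\mathbb D_r\}\ge e^{-CK}.
$$

*Proof.* Call the supremum $\mu$. The function $F=\sum c_k\cosh(s\sqrt{\lambda_k})\phi_k$ is harmonic in $\mathbb R\times\Omega$. By (2.1), its Cauchy data are $F_\Gamma$ and $(\partial_s^2+\Delta_\Gamma)F_\Gamma$. In every chart these are holomorphic, and at most $e^{CK}$ for bounded $s$.

The linear Cauchy–Kovalevskaya theorem gives a solution on a ball of fixed radius, bounded by a constant times the holomorphic data. By Holmgren's theorem, it agrees with $F$ inside the domain. Thus $F$ extends harmonically to $(-1,1)\times\Omega^+$, where $\Omega^+$ is a neighbourhood of $\overline\Omega$ of fixed width. There $|F|\le e^{CK}$; away from $\Gamma$ this follows from the mean value property.

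The same theorem gives $|F|\le C\mu$ on a ball of fixed radius about $(0,p)$. A bounded chain of three-ball inequalities yields $\sup_{\overline\Omega}|u|\le e^{CK}\mu^{c}$. The left side is bounded below because $\|U\|=1$. ∎

## 3 Proof of the boundary observation estimates

### 3.1 Proof of Theorem 1.4

The argument has seven steps. The first proves the lower bound, and the others prove the upper bound.

**Step 1. The lower bound.** Cover $\Gamma$ by finitely many patches $Y_{r_0/2}$. Requiring the truncated Fourier series of $\chi u_\Gamma$ to vanish in each of them imposes at most $CP^d$ linear conditions. Take $P=\lfloor cK^{N/d}\rfloor$ with $c$ small, so that $P\ge K$ for large $K$. By (2.2), some unit $U\in E_{K^2}$ satisfies all the conditions. Lemma 2.2 gives $\|u_\Gamma\|_{L^2(\Gamma)}\le K^Ce^{-cP}$. This proves the lower bound, since $\xi=0$ gives an arbitrary analytic domain.

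**Step 2. Variation of the spectral subspace.** Put

$$
m=\lceil BK^{N/d}\rceil,\qquad D'=\binom{m+d}{d},\qquad D=\lceil D'/2\rceil,
$$

with $B$ so large that $D\ge12\dim E_{2K^2}$ for all $\xi$. Put also

$$
P=Am,\qquad R=C_3P,\qquad h_0=c_1/R,\qquad M=C_4P.
$$

The integers $A$ and $C_4$ are fixed in Step 6. Until then, constants do not depend on $A$, although the required size of $K$ does. For large $K$ we have $P,M\le K^3$ and $K\log^3K=o(m)$.

We choose $C_3\ge\max(C_1,3)$ so that (F3) applies with $s=r$ and $n=4P$. We also require that the cutoff $\chi$ of (F2) with $s=r$ satisfies $|\partial^\alpha\chi|\le(R/3)^{|\alpha|}$. From now on $\chi$ denotes this cutoff, and one normalized $\zeta$ is fixed.

Let $I=\{n\in\mathbb Z^N:n_N=0,\ |n|_\infty\le M\}$. For $\theta\in\mathbb R^I$ with $|\theta|\le e^{-K}$, set

$$
\varphi^\theta=\sum_{n\in I}\theta_n\operatorname{cas}(n\cdot x),\qquad\Omega^\theta=\{\Theta>\varphi_\xi+\varphi^\theta\}.
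$$

The boundary of $\Omega^\theta$ is a normal graph over $\Gamma$. Up to $O(K^C|\theta|^2)$ in $C^1$, its outward height is

$$
\rho=-\varphi^\theta/|\nabla(\Theta-\varphi_\xi)|.
$$

Extend the displacement into $\Omega$ with a fixed cutoff in $z$, and let $X$ be the corresponding extension of $\rho\nu$. Pulling back the forms of $\Omega^\theta$ gives forms on $\mathbb H^1$ and $\mathbb L^2$, respectively,

$$
\mathfrak a_\theta=\mathfrak a+\dot{\mathfrak a}+O(K^C|\theta|^2),\qquad \mathfrak m_\theta=\mathfrak m+\dot{\mathfrak m}+O(K^C|\theta|^2).
$$

The dotted terms are linear in $\theta$, with norm at most $K^C|\theta|$.

By (2.2), some $\Lambda'\in(K^2,2K^2)$ lies at distance at least $K^{-C}$ from the spectrum. Let $E=E_{\Lambda'}$. The pulled-back spectral projection of $\Omega^\theta$ below $\Lambda'$ is

$$
\Pi_\theta U=-\frac1{2\pi i}\oint_{|\lambda|=\Lambda'}\Upsilon_\theta\,d\lambda,\qquad(\mathfrak a_\theta-\lambda\mathfrak m_\theta)(\Upsilon_\theta,\cdot)=\mathfrak m_\theta(U,\cdot).
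$$

On the contour, the inverse of $\mathfrak a-\lambda\mathfrak m$ has norm at most $K^C$. A Neumann series therefore gives

$$
\Pi_\theta=\Pi_0+\dot\Pi[\theta]+O(K^C|\theta|^2),\qquad\|\dot\Pi[\theta]\|\le K^C|\theta|.\tag{3.1}
$$

In particular, $\Pi_\theta E$ is the whole range of $\Pi_\theta$. For $U\in E$, define

$$
\mathcal D_U:\mathbb R^I\to L^2(Y_r),\qquad \mathcal D_U\theta=(\dot\Pi[\theta]U)_\Gamma|_{Y_r}.
$$

Steps 3 to 6 prove the following statement.

**Lemma 3.1.** *For every unit $U=\sum c_k\Phi_k\in E$, either $\|u_\Gamma\|_{L^2(Y_r)}\ge e^{-Cm}$, or $\mathcal D_U$ has at least $D$ singular values greater than $e^{-Cm}$.*

If $\sup_{\mathbb D_r}|u_\Gamma|>e^{-m}$, the first alternative follows from Lemma 2.2 and (F1). We may therefore assume

$$
\sup_{\mathbb D_r}|u_\Gamma|\le e^{-m}.\tag{3.2}
$$

**Step 3. The symbol of the shape derivative.** For $U=\Phi_k$, we have $\Upsilon_0=\Phi_k/(\lambda_k-\lambda)$. Differentiating the equation for $\Upsilon_\theta$ gives

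$$
(\mathfrak a-\lambda\mathfrak m)(\dot\Upsilon,\cdot)=-\frac{(\dot{\mathfrak a}-\lambda_k\dot{\mathfrak m})(\Phi_k,\cdot)}{\lambda_k-\lambda}.
$$

Let $0<h\le h_0$ and $a\in C_c^\infty(Y_r)$. Test this identity with $v_\lambda$, which is holomorphic in $|\lambda|\le\Lambda'$. By (2.6) and Cauchy's formula,

$$
\int_\Gamma(\dot\Pi[\theta]\Phi_k)_\Gamma\, g=-(\dot{\mathfrak a}-\lambda_k\dot{\mathfrak m})(\Phi_k,v_{\lambda_k})+O(K^Ce^{-P}|\theta|\,\|a\|_*).
$$

We compute the main term, omitting the index $k$. Its bulk part is

$$
\int_\Omega(\operatorname{div}X)(\nabla\phi\cdot\nabla v-\lambda\phi v)-\nabla\phi\cdot(DX+DX^{\mathsf T})\nabla v .
$$

By Rellich's identity, this equals

$$
\int_\Gamma\rho\,(\nabla_\Gamma f\cdot\nabla_\Gamma v-\lambda fv-\partial_\nu\phi\,\partial_\nu v)+\int_\Omega(X\cdot\nabla\phi)(\Delta+\lambda)v.
$$

The last integral joins the error term, by (2.5).

The surface metric varies by $2\rho\,\mathrm{II}$, where $\mathrm{II}$ is the second fundamental form. Put $\mathsf b=1+\operatorname{tr}\mathrm{II}$ and $\mathsf B=\mathsf b\,\mathrm g^{-1}-2\,\mathrm{II}$, with indices raised. Adding the surface part and using (2.1), we obtain

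$$
\int_\Gamma\rho\,\big[\mathsf B(df,dv)-\mathsf b\lambda fv+\partial_zv\,(\Delta_\Gamma+\lambda)f\big].
$$

The bracket equals $h^{-1}e^{i\zeta\cdot y/h}Q(h,\sigma)[f,a]$, where, at $Z=0$,

$$
Q(h,\sigma)[f,a]=\partial_ZV\,(h^2\Delta_\Gamma+\sigma)f+h^2\mathsf B(df,\,i\zeta V+h\,d_yV)-h\sigma\mathsf b fV .
$$

Since $\mathcal T=0$ when $h=0$, we have

$$
Q(0,\sigma)[f,a]=-\sigma\,(G(y,0)-\sigma)^{-1/2}fa.\tag{3.3}
$$

Set $\mathcal Q(h)a=\sum c_kQ(h,\lambda_kh^2)[f_k,a]$ and $\varpi=\sqrt{\det\mathrm g}/|\nabla(\Theta-\varphi_\xi)|$. Summing over $k$ yields

$$
\int_\Gamma(\mathcal D_U\theta)\,g=\frac1h\int\varphi^\theta\,\varpi\, e^{i\zeta\cdot y/h}\,\mathcal Q(h)a\,dy+O(K^Ce^{-P}|\theta|\,\|a\|_*).\tag{3.4}
$$

By (2.4) and Lemma 2.2,

$$
|\mathcal Q(h)a|_{y,P}\le e^{CK}|a|_{y,4P},\qquad y\in\mathbb D_{2r},\quad |h|\le h_0.\tag{3.5}
$$

The operator $\mathcal Q(h)$ is a polynomial in $h\partial_y$. Its symbol

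$$
q(y,h,\eta)=e^{-i\eta\cdot y/h}\,\mathcal Q(h)\,e^{i\eta\cdot y/h}
$$

is therefore holomorphic, also at $h=0$. Inequality (3.5) remains valid with $R$ replaced by $c_1/|h|$. Hence

$$
|q|\le e^{CK}\quad\text{on }\mathbb D_{2r}\times\{|h|\le h_0\}\times\mathbb D_{c_1}.\tag{3.6}
$$

**Step 4. The symbol is not too small.** Put $\vartheta=m^{-2d-6}$, which is less than $h_0/2$ for large $K$. We claim that

$$
\max\{|q(y,h,0)|:y\in\overline{\mathbb D}_{r/4},\ |h|\le\vartheta\}\ge e^{-m}.\tag{3.7}
$$

We first estimate $Q$ close to the branch point in (3.3). Let $y\in\mathbb D_{3K^{-3}}$ and $|\sigma|\le1-K^{-2}$. Then $|G(y,0)-1|\le CK^{-3}$, so $\operatorname{Re}\kappa^2\ge K^{-2}/2$.

Take $a=1$ and drop the weight from the norm of $\mathcal X$. Since $P\le K^3$, the formulas of Section 2.2 give $\|V_0\|+\|T_\alpha\|\le K^C$ and $\|T_0\|\le K^C|h|$. Repeat the proof of (2.4), using (F3) with $R=K^7$. For $|h|\le K^{-C}$, it shows that $V$, $\partial_ZV$ and $\partial_yV$ are holomorphic and at most $K^C$ on $\mathbb D_{2K^{-3}}$. Thus

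$$
Q(h,\sigma)[f,1]=\sum_{n,l\ge0}h^n\sigma^lQ_{n,l}f,
$$

where the $Q_{n,l}$ are differential operators of order at most two. For $l\le K^2$ we have $(1-K^{-2})^{-l}\le4$. Cauchy's inequalities then bound the coefficients of $Q_{n,l}$ by $K^{C(n+1)}$.

By (3.3), for $1\le j\le K^2$ the operator $Q_{0,j}$ is multiplication by

$$
-4^{1-j}\binom{2j-2}{j-1}G(y,0)^{\frac12-j},
$$

whose modulus is at least $1/(4j)$.

Put $F_j=\sum c_k\lambda_k^jf_k$. The coefficient of $h^{2j}$ in $q(y,h,0)$ is

$$
Q_{0,j}F_j+\sum_{l<j}Q_{2(j-l),l}F_l .
$$

Suppose that (3.7) fails. Then this coefficient is at most $\vartheta^{-2j}e^{-m}$. Let $J=\lceil K\log^2K\rceil$, and let $\mu_j$ be the supremum of $|F_j|$ on $\mathbb D_{(2-j/J)K^{-3}}$. Passing from one of these polydiscs to a smaller one costs at most $CK^5$ per derivative. Therefore

$$
\mu_j\le K^{Cj}e^{-m}+\sum_{l<j}K^{C(j-l)}\mu_l,\qquad1\le j\le J.
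$$

Since $\mu_0\le e^{-m}$ by (3.2), induction gives $\mu_j\le K^{Cj}e^{-m}$ with a larger $C$.

Now $F_\Gamma=\sum_js^{2j}F_j/(2j)!$. For $|s|\le1$ and $y\in\mathbb D_{K^{-3}}$, we obtain

$$
|F_\Gamma(s,y)|\le 2K^{CJ}e^{-m}+e^{CK}\sum_{j>J}\frac{(2K^2)^j}{(2j)!}\le e^{-J}.
$$

Apply Hadamard's three-circle theorem on complex lines through $y=0$, with radii $K^{-3}$, $r$ and $2r$. It gives $|F_\Gamma|\le e^{CK-cJ/\log K}\le e^{-c'K\log K}$ for $y\in\mathbb D_r$. This contradicts Lemma 2.3 and proves (3.7).

**Step 5. From the symbol to a determinant.** Let $\mathbf p=(y_0,h,\eta)$ belong to the polydisc $\mathcal P=\mathbb D_r\times\{|h|<h_0\}\times\mathbb D_{c_1/2}$. For a polynomial $\mathsf p$ of degree at most $m$, set

$$
\Xi_{\mathsf p}(y)=\sum_\alpha\frac{(-ih)^{|\alpha|}}{\alpha!}\,\partial_\eta^\alpha q(y,h,\eta)\,\partial^\alpha\mathsf p(y-y_0).
$$

For $h\ne0$, the Leibniz formula gives $\Xi_{\mathsf p}=e^{-i\eta\cdot y/h}\mathcal Q(h)\big(e^{i\eta\cdot y/h}\mathsf p(\cdot-y_0)\big)$.

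Let $\mathbf M(\mathbf p)$ be the $D'\times D'$ matrix that sends the coefficients of $\mathsf p$ to the Taylor coefficients of $\Xi_{\mathsf p}$ at $y_0$ of order at most $m$. Its entries are

$$
\mathbf M_{\mathbf{jk}}=\sum_{\substack{\alpha\le\mathbf k\\ \mathbf l=\mathbf j-\mathbf k+\alpha\ge0}}\binom{\mathbf k}{\alpha}\frac{(-ih)^{|\alpha|}}{\mathbf l!}\,\partial_y^{\mathbf l}\partial_\eta^\alpha q(\mathbf p).\tag{3.8}
$$

We have $\binom{\mathbf k}{\alpha}\alpha!\le m^{|\alpha|}$ and $mh_0\le c_1$. So (3.6) shows that $\mathbf M$ is holomorphic on $\mathcal P$, with $\|\mathbf M\|\le e^{Cm}$.

We next find a complex point where $\det\mathbf M$ is not too small. Let $\mu(s)$ be the maximum of $|q|$ on $\overline{\mathbb D}_{sr}\times\{|h|\le\vartheta\}\times\overline{\mathbb D}_{sc_1/2}$. Then $\mu(1/4)\ge e^{-m}$ and $\mu(1/2)\le e^m$. Divide $[1/4,1/2]$ into $2m$ equal intervals. On one of them, $[s,s']$, we have $\mu(s')\le e\mu(s)$. At a point $\mathbf p$ where $\mu(s)$ is attained, Cauchy's inequalities give

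$$
|\partial_y^{\mathbf l}\partial_\eta^\alpha q(\mathbf p)|\le e\,|q(\mathbf p)|\,\mathbf l!\,\alpha!\,(Cm)^{|\mathbf l|+|\alpha|}.
$$

Multiply $\mathbf M_{\mathbf{jk}}$ by $\vartheta^{(|\mathbf j|-|\mathbf k|)/2}$, which does not change the determinant. Since $|\mathbf j|-|\mathbf k|=|\mathbf l|-|\alpha|$, each term of (3.8) is then at most

$$
e\,|q(\mathbf p)|\,(Cm^2\sqrt\vartheta)^{|\mathbf l|+|\alpha|}.
$$

The terms with $\mathbf l=\alpha=0$ form $q(\mathbf p)\,\mathrm{Id}$. The remaining matrix has norm at most $Cm^{d+2}\sqrt\vartheta\,|q(\mathbf p)|\le|q(\mathbf p)|/2$. Hence $|\det\mathbf M(\mathbf p)|\ge(e^{-m}/2)^{D'}$.

This point lies in the closed polydisc with half the radii of $\mathcal P$. Apply (F1) to $e^{-CmD'}\det\mathbf M$. We obtain a *real* point with

$$
y_0\in Y_{r/2},\qquad h_0/4<h<h_0/2,\qquad\eta\in Y_{c_1/12},\qquad|\det\mathbf M|\ge e^{-CmD'}.
$$

Fix this point. Since $\|\mathbf M\|\le e^{Cm}$, at least $D$ singular values of $\mathbf M$ exceed $e^{-Cm}$, with a larger $C$. Let $\mathcal V$ be the corresponding $D$-dimensional space of polynomials, and let $|\mathsf p|$ be the Euclidean norm of the coefficients.

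For $\mathsf p\in\mathcal V$, Cauchy's inequalities give $\sup_{\mathbb D_r}|\Xi_{\mathsf p}|\ge e^{-Cm}|\mathsf p|$. By (3.5), $\sup_{\mathbb D_{2r}}|\Xi_{\mathsf p}|\le e^{Cm}|\mathsf p|$. Another use of (F1) yields

$$
\|\Xi_{\mathsf p}\|_{L^2(Y_{r/2})}\ge e^{-C_5m}|\mathsf p|,\qquad\mathsf p\in\mathcal V,\tag{3.9}
$$

where $C_5$ does not depend on $A$.

**Step 6. The rank of the shape derivative.** For $\mathsf p\in\mathcal V$, take $a=\chi\,e^{i\eta\cdot y/h}\,\mathsf p(y-y_0)$ and $g=e^{i\zeta\cdot y/h}a$. A derivative of any of the three factors of $a$ costs at most $R/3$. Thus $\|g\|_{L^2}+\|a\|_*\le K^C|\mathsf p|$.

Put $\Sigma=\varpi e^{i\zeta\cdot y/h}\mathcal Q(h)a$. By (3.9), $\|\Sigma\|_{L^2}\ge ce^{-C_5m}|\mathsf p|$. By (3.5) and $1/h\le CP$, the derivatives of $\Sigma$ of order $P$ are at most $e^{CK}(CP)^P|\mathsf p|$. We can therefore fix $C_4$ so that the Fourier tail of $\Sigma$ beyond $|n|_\infty=M$ has norm at most $e^{CK-P}|\mathsf p|$.

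The functions $\operatorname{cas}(n\cdot x)$, $n\in I$, are an orthogonal basis of the trigonometric polynomials in $y$ with $|n|_\infty\le M$. So (3.4) gives, for the transpose of $\mathcal D_U$,

$$
|\mathcal D_U^{\mathsf T}g|\ge\big(ce^{-C_5m}-e^{CK-P}\big)|\mathsf p|.
$$

Fix $A\ge C_5+1$. Then $|\mathcal D_U^{\mathsf T}g|\ge e^{-Cm}\|g\|_{L^2}$ on a complex space of dimension $D$. Complexification does not change singular values, so Lemma 3.1 is proved.

**Step 7. The exceptional domains.** Fix $p_0\in\partial\Omega_0$ and number the axes so that $|\nu_N(p_0)|\ge N^{-1/2}$. For each $\xi$, centre the chart at the point of $\partial\Omega_\xi$ near $p_0$ with the same first $d$ coordinates.

Put $\epsilon=e^{-A'm}$, with $A'$ a large constant. Let $\mathcal B_K$ be the set of $\xi$ for which some unit $U\in E_{K^2}$ satisfies $\|u_\Gamma\|_{L^2(Y_{2r})}\le\epsilon^2$. This set is closed, by continuity of the pulled-back forms. We show that $\mathbb P(\mathcal B_K)\le\epsilon$.

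Freeze the $\xi_n$ with $n\notin I$. For $n\in I$, the coefficient $\varepsilon_0e^{-\delta|n|}\xi_n$ is uniform on an interval longer than $\epsilon$, provided $A'$ is large. Cut these intervals into pieces with lengths in $[\epsilon,2\epsilon]$. It suffices to bound the conditional probability in each resulting box.

Take the centre of the box as the reference domain in Step 2. The other domains of the box are the $\Omega^\theta$. The $\theta_n$ are independent, have densities at most $1/\epsilon$, and satisfy $|\theta_n|\le\epsilon$.

If $\Omega^\theta$ belongs to the event $\mathcal B_K$, then (3.1) gives a unit $U\in E$ with

$$
\|u_\Gamma+\mathcal D_U\theta\|_{L^2(Y_r)}\le K^C\epsilon^2\le\epsilon^{3/2}.
$$

The map $U\mapsto u_\Gamma+\mathcal D_U\theta$ is linear, with norm at most $2$. Fix an $\epsilon^{3/2}$-net of the unit sphere of $E$ with at most $(3\epsilon^{-3/2})^{\dim E}$ points. Some point of the net then satisfies

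$$
\|u_\Gamma+\mathcal D_U\theta\|_{L^2(Y_r)}\le3\epsilon^{3/2}.\tag{3.10}
$$

Fix $U$ in the net. Under the first alternative of Lemma 3.1, (3.10) is impossible for large $A'$, because $\|\mathcal D_U\theta\|\le K^C\epsilon$.

Under the second, let $O$ be the $D\times|I|$ matrix whose orthonormal rows are the first $D$ right singular vectors of $\mathcal D_U$. Inequality (3.10) confines $O\theta$ to a fixed cube of side $6e^{Cm}\epsilon^{3/2}$. By the Cauchy–Binet formula, $O$ has a $D\times D$ minor of modulus at least $|I|^{-D/2}$. Integrating first in the corresponding $D$ variables, we find that (3.10) has probability at most

$$
\big(6|I|^{1/2}e^{Cm}\epsilon^{1/2}\big)^D\le\epsilon^{D/4}.
$$

Since $D\ge12\dim E$, a union bound gives $(3\epsilon^{3/2})^{\dim E}\le\epsilon$, as claimed.

By the Borel–Cantelli lemma, almost surely $S_{Y_{2r}}(K^2)\le e^{2A'm}$ for all large $K$. Apply this with one point $p_0$ on each component of $\partial\Omega_0$.

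Finally, let $\gamma$ be any nonempty open subset of $\Gamma$. Use Lemma 2.2 and (F1) along a chain of charts in a component that meets $\gamma$. For unit $U\in E_{K^2}$, this gives $\|u_\Gamma\|_{L^2(Y_{2r})}\le e^{CK}\|u_\Gamma\|_{L^2(\gamma)}^c$, with constants depending on $\gamma$. Hence $S_\gamma(K^2)\le\exp(CK^{N/d})$ for large $K$. Since $S_\gamma$ is nondecreasing, the theorem follows. ∎

### 3.2 Proof of Theorem 1.3

Write $\mathsf a=N/(2N-2)$. Splitting $U(T)$ at the eigenvalue $\Lambda$ gives

$$
\|U(T)\|\le2S_\gamma(\Lambda)\big(\|u_\Gamma(T)\|_{L^2(\gamma)}+e^{-\Lambda T}\|U(0)\|\big).
$$

If $N\ge3$, then $\mathsf a<1$ and $\mathsf a/(1-\mathsf a)=N/(N-2)$. Theorem 1.4 and Young's inequality give, for all $\Lambda\ge0$,

$$
S_\gamma(\Lambda)\le\exp\big((1-\beta)\Lambda T+C(1+T^{-N/(N-2)})\big).
$$

If $N=2$, we have $S_\gamma(\Lambda)\le Ce^{(1-\beta)\Lambda T}$ for large $T$. In both cases, choose $\Lambda$ so that $e^{-\Lambda T}=\|u_\Gamma(T)\|_{L^2(\gamma)}/\|U(0)\|$, letting $\Lambda\to\infty$ if this ratio is zero. This proves the upper bounds.

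Conversely, (1.3) applied to solutions in $E_\Lambda$ gives $S_\gamma(\Lambda)^\beta\le\mathcal C_\gamma(T)e^{\Lambda T}$. Hence $\log\mathcal C_\gamma(T)\ge c\Lambda^{\mathsf a}-\Lambda T$ for large $\Lambda$. For $N\ge3$ and small $T$, take $\Lambda^{1-\mathsf a}=c/(2T)$. For $N=2$ and $T<c$, let $\Lambda\to\infty$. ∎

## 4 Finite-time stabilization

### 4.1 Proof of Theorem 1.2

We use the iteration of [2, 8, 16], with the low modes reconstructed from an output as in [19]. Put

$$
s_k=\tau_k-t_k,\qquad \ell_k=(A/s_k)^{N/(N-2)},\qquad\Lambda_k=\ell_k^{1/\mathsf a},
$$

where $A$ is a new large constant. Then $\Lambda_ks_k=A\ell_k$ and $\ell_k=\ell_0b^{kN/(N-2)}$. Theorem 1.4 gives $S_k:=S_\gamma(\Lambda_k)\le e^{C\ell_k}$.

Let $\Pi^k$ be the orthogonal projection onto $E_{\Lambda_k}$. The trace map $\mathcal O_k:E_{\Lambda_k}\to L^2(\gamma)$ has a left inverse $\mathcal R_k$ of norm at most $S_k$. Its adjoint is $\mathcal O_k^*w=\Pi^k(0,\mathbb 1_\gamma w)$. Define

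$$
\mathcal L_0=0,\qquad\mathcal L_k=-\mathcal R_k^*\,e^{s_k\mathbf A}\,\mathcal R_k\quad(k\ge1).
$$

Set $x_k=\|\Psi(\tau_k)\|$. For $k\ge1$,

$$
x_k\le2S_k^2\|\Psi(t_k)\|\le2S_k^2x_{k-1}.\tag{4.1}
$$

Since $\mathcal O_k^*\mathcal R_k^*=\mathrm{Id}$, the impulse cancels the low modes up to the reconstruction error:

$$
\Pi^k\Psi(\tau_k)=-e^{s_k\mathbf A}\mathcal R_k\Big[\big((\mathrm{Id}-\Pi^k)\Psi(t_k)\big)_\Gamma\big|_\gamma\Big].
$$

The state evolves freely on $(\tau_{k-1},t_k)$, whose length is at least $s_k$. So this vector has norm at most $S_ke^{-A\ell_k}x_{k-1}$. The high modes decay on $(\tau_k,t_{k+1})$, and therefore

$$
\|\Psi(t_{k+1})\|\le S_ke^{-A\ell_k}x_{k-1}+e^{-A\ell_k}x_k\le3S_k^2e^{-A\ell_k}x_{k-1}.
$$

Using (4.1) again, we obtain for large $A$

$$
x_{k+1}\le6S_{k+1}^2S_k^2e^{-A\ell_k}x_{k-1}\le e^{-\ell_{k+1}}x_{k-1}.
$$

Hence $x_k\le Ce^{-\ell_k}\|\Psi_0\|$ for all $k$.

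For $t\in[\tau_k,\tau_{k+1})$, we have $\|\Psi(t)\|\le x_k$ and $T/(T-t)\le b^{k+2}$. If $A$ is so large that $\ell_0\ge b^{2N/(N-2)}$, the stated decay follows. The interval $[0,\tau_0)$ only affects $C$. Finally, the $k$-th impulse has norm at most $x_k+x_{k-1}$, which tends to zero. ∎

### 4.2 Proof of Theorem 1.5

**Part 1.** Take $n+1$ radial bump functions on disjoint shells of width $c/n$, all contained in a fixed annulus compactly contained in the ball. On their span, $\mathfrak a(U,U)\le Cn^2\|U\|^2$. Radial solutions have constant traces. So this span contains a unit vector $U_n$ with

$$
(e^{(T-\tau_k)\mathbf A}U_n)_\Gamma=0\qquad\text{for }k<n.
$$

Jensen's inequality for the spectral measure gives $\|e^{T\mathbf A}U_n\|\ge e^{-CTn^2}$.

For a Lipschitz weight $\phi$, free solutions satisfy $\frac{d}{dt}\|e^\phi U\|^2\le2\|\nabla\phi\|_\infty^2\|e^\phi U\|^2$. Taking $\phi$ proportional to the distance from the support and optimizing gives the Davies–Gaffney bound $\|(e^{s\mathbf A}U_n)_\Gamma\|_{L^2(\Gamma)}\le e^{-c/s}$.

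Suppose that impulses $w_k$ drive $\Psi_0$ to zero. They are bounded, being the jumps of a trajectory that tends to zero. Pairing the trajectory with $e^{(T-t)\mathbf A}U_n$ gives

$$
|\langle\Psi_0,e^{T\mathbf A}U_n\rangle|\le\sup_k\|w_k\|\sum_{k\ge n}e^{-c/(T-\tau_k)}=O(e^{-n^3}).
$$

If this held for every $\Psi_0$, the uniform boundedness principle would give $\|e^{T\mathbf A}U_n\|=O(e^{-n^3})$. This contradicts the lower bound.

**Part 2.** Let the impulse times be $\tau$ and $\tau+s$, with $\tau,s>0$. It suffices to choose the first impulse so that $\psi_\Gamma$ vanishes at time $\tau+s$, since the second can then cancel the bulk component. By Douglas's range inclusion lemma, this is possible if

$$
\|U(\tau+s)\|\le C\|u(s)\|_{L^2(\Omega)}\quad\text{whenever }U(t)=e^{t\mathbf A}(0,g),\ g\in L^2(\Gamma).\tag{4.2}
$$

Orthogonal spherical harmonics generate solutions that are orthogonal in both norms. So we may take for $g$ a normalized spherical harmonic of degree $l$, provided $C$ does not depend on $l$.

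Let the ball be $\{|x|<R_0\}$. For a fixed large $n_0$, the vector $\big((|x|/R_0)^{l+n_0}g,\,g\big)$ is within $1/4$ of $(0,g)$. Its energy is at most $C(1+l)^2$. Hence the projection of $(0,g)$ onto $E_\Lambda$, with $\Lambda=16C(1+l)^2$, has norm at least $1/2$. This gives $\|U(s)\|\ge e^{-\Lambda s}/2$.

The function $\log\|U(t)\|$ is convex, so

$$
\frac{\mathfrak a(U(s),U(s))}{\|U(s)\|^2}\le\frac1s\log\frac1{\|U(s)\|}\le C(1+l)^2 .
$$

The trace inequality $\|u_\Gamma\|_{L^2(\Gamma)}^2\le C\|u\|_{L^2(\Omega)}\|u\|_{H^1(\Omega)}$ now yields $\|U(s)\|\le C(1+l)\|u(s)\|_{L^2(\Omega)}$.

Finally, the angular derivatives give $\mathfrak a(U,U)\ge l^2R_0^{-2}\|U\|^2$ in degree $l$. Thus $\|U(\tau+s)\|\le e^{-l^2\tau/R_0^2}\|U(s)\|$, and (4.2) follows.

**Part 3.** The operators $e^{t\mathbf A}$ are injective. One bulk impulse leaves the boundary component of the stationary state $(1,1)$ unchanged, so that state does not reach zero.

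Now let $N\ge3$, and let the domain satisfy the upper bound of Theorem 1.3. Suppose that finitely many bulk impulses drive $\Psi_0$ to zero. The state vanishes just after the last impulse, so its boundary component vanishes just before it. By (1.3), the whole state then vanishes just before it. Repeating the argument for the earlier impulses gives $\Psi_0=0$. ∎

## 5 Conclusions and possible extensions

For $N\ge3$ and almost every analytic domain, the geometric instants of [8] still give finite-time stabilization when both the sensor and the actuator lie on an arbitrary boundary patch. The ball is exceptional in two opposite ways: these boundary impulses fail there, while two bulk impulses succeed.

Several questions remain open. For $N=2$, Theorem 1.3 rules out the estimate on which our iteration depends, but we have not decided whether some analytic planar domain can be stabilized at the instants $\tau_k$ by another method. Our argument does not treat any prescribed domain, such as an ellipsoid. We also do not know whether null controllability by finitely many bulk impulses forces rotational symmetry.

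## References

1. V. Boulard, Generic non-vanishing of Dirichlet eigenfunction averages and absence of symmetries, arXiv:2606.11787.
2. R. Buffe, K. D. Phung, A spectral inequality for degenerate operators and applications, *C. R. Math.* 356 (2018).
3. N. Burq, I. Moyano, Propagation of smallness and control for heat equations, *J. Eur. Math. Soc.* 25 (2023).
4. L. Chen, H. Liu, H. Liu, Boundary spectral inequalities from measurable sets on $W^{2,\infty}$ manifolds and their applications, arXiv:2608.21039.
5. Y. Chitour, J.-M. Coron, M. Garavello, On conditions that prevent steady-state controllability of certain linear partial differential equations, *Discrete Contin. Dyn. Syst.* 14 (2006).
6. S. E. Chorfi, G. El Guermai, A. Khoutaibi, L. Maniar, Boundary null controllability for the heat equation with dynamic boundary conditions, arXiv:2206.10701.
7. S. E. Chorfi, G. El Guermai, L. Maniar, W. Zouhair, Impulse null approximate controllability for heat equation with dynamic boundary conditions, arXiv:2202.13732.
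8. S. E. Chorfi, G. El Guermai, L. Maniar, W. Zouhair, Finite-time stabilization and impulse control of heat equation with dynamic boundary conditions, arXiv:2212.10342.
9. M. Dambrine, D. Kateb, J. Lamboley, An extremal eigenvalue problem for the Wentzell–Laplace operator, *Ann. Inst. H. Poincaré C* 33 (2016).
10. J. Galkowski, M. Léautaud, Control from an interior hypersurface, arXiv:1711.03939.
11. G. R. Goldstein, Derivation and physical interpretation of general boundary conditions, *Adv. Differential Equations* 11 (2006).
12. A. W. Green, K. Le Balc'h, J. Martin, M.-A. Orsoni, On the dimension of observable sets for the heat equation, arXiv:2407.20954.
13. L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.
14. B. R. Hunt, T. Sauer, J. A. Yorke, Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces, *Bull. Amer. Math. Soc.* 27 (1992).
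15. D. Jerison, G. Lebeau, Nodal sets of sums of eigenfunctions, in *Harmonic Analysis and Partial Differential Equations*, Univ. Chicago Press, 1999.
16. G. Lebeau, L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations* 20 (1995).
17. A. E. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann, Smallest singular value of random matrices and geometry of random polytopes, *Adv. Math.* 195 (2005).
18. L. Maniar, M. Meyries, R. Schnaubelt, Null controllability for parabolic equations with dynamic boundary conditions, *Evol. Equ. Control Theory* 6 (2017).
19. K. D. Phung, G. Wang, Y. Xu, Impulse output rapid stabilization for heat equations, *J. Differential Equations* 263 (2017).
20. Y. Privat, M. Sigalotti, The squares of the Laplacian-Dirichlet eigenfunctions are generically linearly independent, *ESAIM Control Optim. Calc. Var.* 16 (2010).
21. J. Sjöstrand, Singularités analytiques microlocales, *Astérisque* 95 (1982).
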